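# Bounded Heterogeneity in Safe Multi-Agent Reinforcement Learning under Joint CVaR Constraints and Maximum Entropy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint Conditional Value-at-Risk (CVaR) constraint can make identical maximum entropy (MaxEnt) agents behave differently, even when nothing else couples them. This paper asks how many different policies the constraint can force. We study agents with independent dynamics, subject to $h$ CVaR constraints on the number of agents that fail. We prove that, in every optimal joint policy, identical agents use a number of distinct policies that is bounded in terms of $h$ and the size of one agent's decision process. The bound does not depend on the number of agents, the temperature, the rewards, the risk levels or the safety thresholds. For deterministic, undiscounted dynamics with two levels of failure risk, the bound is $2h+1$, and it is attained for every $h$. Under one constraint, such agents form a cautious group and a bold group, with at most one agent in between. The proofs use the real-rootedness of the cost's generating function. Without this property, a single constraint can force all agents to differ.

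## 1 Introduction

Safe multi-agent reinforcement learning (MARL) has to reconcile exploration with control of rare, costly outcomes. The WCMASAC framework (Liu et al. 2026) does so by maximizing reward plus policy entropy under joint CVaR constraints. It trains a separate actor for each agent, and its authors identify parameter sharing as a source of suboptimality in earlier safe methods.

The safety constraint alone can justify this concern. Suppose each of $n$ identical agents may earn one unit of reward at one unit of cost, and the CVaR of the total cost at level $4^{-n}$ must be at most $n/2$. A shared policy must take the reward with probability below $1/4$, whereas two policies collect $\lfloor n/2\rfloor$. Under an expected-cost constraint, sharing would lose nothing. This raises the question of whether tail constraints can require $n$ different policies, or only a few.

Earlier MARL results mostly concern whether one policy suffices. Zhong et al. (2024) give a game in which sharing loses an exponential factor, and Amir, Bettini, and Prorok (2025) relate the benefit of heterogeneity to reward curvature. Wang and Lawry (2026) use symmetries to determine which agents are interchangeable. Symmetry is restored at high temperature (Forkel et al. 2025), and symmetric policies are approximately optimal in large mean-field teams (Sanjari, Saldi, and Yüksel 2024). None of these results bounds the heterogeneity of an exact optimum at arbitrary temperatures and risk levels.

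The closest mathematical result is due to Hoeffding (1956). For a sum $C$ of independent Bernoulli variables with a given mean, the extrema of $\mathbb E g(C)$ are attained with at most three distinct success probabilities. His argument needs an objective that is affine in each probability, which entropy is not. The half-degree principle (Timofte 2003) needs symmetric polynomials of low degree, while our constraints can have degree $n$. Diakonikolas, Kane, and Stewart (2016) reduce any Bernoulli sum to $O(\log(1/\varepsilon))$ distinct probabilities, but with a total variation error $\varepsilon$.

This paper makes four contributions:

1. For arbitrary finite local dynamics, we bound the number of distinct optimal policies among identical agents, uniformly in the team size and in all numerical parameters.
2. For deterministic, undiscounted dynamics with two risk levels, we obtain the bound $2h+1$, whatever the state space and horizon.
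3. We show that $2h+1$ is attained, and that the general bound must grow with the size of the local model.
4. We show that an external cost with a general distribution destroys these bounds, so they do not follow from counting constraints.

## 2 Preliminaries and Problem Formulation

### 2.1 Constrained Cooperative Markov Game

We consider games in which safety is the only coupling between agents. Each agent $i\in\{1,\dots,n\}$ controls its own Markov decision process. It has finite state and action spaces $\mathcal S,\mathcal A$, horizon $T$, initial law $\rho$, transition kernel $\mathbb P$ and reward $R$. An agent ending in state $s$ *fails* with probability $q(s)$. For example, $q$ may indicate that the agent has entered an absorbing unsafe set.

A policy may use the agent's own history, and all randomness is independent across agents. Policies that induce the same trajectory law are identified. A *class* is a set of agents with the same decision process, and a team may contain many classes.

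With temperature $\beta>0$ and discount $\gamma\in(0,1]$, agent $i$ contributes

$$J_i(\pi_i)=\mathbb E\sum_{t=0}^{T-1}\gamma^t\big(R(s_t,a_t)+\beta\mathcal H(\pi_{i,t})\big),\tag{1}$$

where $\mathcal H(\pi_{i,t})$ is the entropy of its action distribution at time $t$. In a *one-step* model, the agent picks a single action $a$, earns $R_a$ and fails with probability $q_a$.

### 2.2 Safety Based on Joint CVaR

Let $X_i$ indicate that agent $i$ fails, and let $p_i=\mathbb EX_i$. The joint cost is $C=\sum_iX_i$.

**Definition 1.** (CVaR; Rockafellar and Uryasev 2002) For a risk level $\omega\in(0,1]$,

$$\mathrm{CVaR}_\omega(C)=\min_{\tau\in\mathbb R}\big\{\tau+\omega^{-1}\mathbb E(C-\tau)_+\big\}.\tag{2}$$

Since $C$ is integer-valued, an integer $\tau$ attains the minimum.

**Definition 2.** (Optimal safe policy) A joint policy is *optimal* if it solves

$$\max_\pi\ \sum_{i=1}^nJ_i(\pi_i)\quad\text{s.t.}\quad\mathrm{CVaR}_{\omega_j}(C)\le d_j,\quad1\le j\le h.\tag{3}$$

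By compactness, an optimal policy exists whenever (3) is feasible.

## 3 Method

Section 3.1 reduces each policy to its failure probability. Section 3.2 constructs safe joint updates for small coalitions and derives the two upper bounds. Section 3.3 gives the consequences for policy optimization.

### 3.1 Reduction to Failure Probabilities

Fix a class, and let $[q_-,q_+]$ be the interval of failure probabilities its agents can attain. Let $\Lambda(u)=\max_{\pi_i}\{J_i+up_i\}$ be the soft value when failure carries a bonus $u\in\mathbb R$.

**Lemma 1.** (Soft Frontier) *For each $p\in[q_-,q_+]$, exactly one policy maximizes $J_i$ subject to $p_i=p$. Call its value $F(p)$. If $q_-<q_+$, then $\Lambda'$ maps $\mathbb R$ increasingly onto $(q_-,q_+)$, its inverse $\theta$ is analytic, and $F'=-\theta$.*

Appendix A gives the proof. Problem (3) thus becomes the *reduced problem* of maximizing $\sum_iF_i(p_i)$ under the same constraints. In an optimal joint policy, two agents of a class have the same policy exactly when they have the same $p_i$.

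### 3.2 Theoretical Analysis of Policy Heterogeneity

**Safe Coalition Updates.** Choose $m\ge2$ agents from one class, and set

$$\chi(y)=\prod_{i\text{ chosen}}(y-p_i),\qquad W(z)=\prod_{i\text{ not chosen}}(1-p_i+p_iz).$$

We update the coalition by adding a polynomial $D$ of degree less than $m$ to $\chi$. The roots of $\chi+D$ become the new failure probabilities, provided that they all lie in $[q_-,q_+]$. For $\deg D\le m-2$, put

$$\widetilde D(z)=(1-z)^{m-2}D\Big(\frac1{1-z}\Big).$$

The map $D\mapsto\widetilde D$ is a linear bijection on polynomials of degree at most $m-2$. We write $[z^e]$ for the coefficient of $z^e$.

**Lemma 2.** (Coalition Update) *For each integer $\tau$, the update changes $\mathbb E(C-\tau)_+$ by $\mathcal L_\tau(D)$, where $\mathcal L_\tau$ is a linear functional. If $\deg D\le m-2$, then*

$$\mathcal L_\tau(D)=[z^{\tau-1}]\big(\widetilde DW\big).\tag{4}$$

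Let $\tau_j$ be an integer attaining (2) at level $\omega_j$ for the current policy. By (2), an update with $\mathcal L_{\tau_j}(D)=0$ for all $j$ increases none of the constrained CVaRs.

**Lemma 3.** (Nonnegative Multiplier) *Let $W\ne0$ be a real polynomial with only real roots, and let $\mathcal E$ be a set of at most $b$ integers. There is a real polynomial $P\ne0$ of degree at most $2b$, nonnegative on $\mathbb R$, such that $[z^e](PW)=0$ for all $e\in\mathcal E$.*

Both lemmas are proved in Appendix B. Lemma 3 rests on de Gua's classical observation that consecutive zero coefficients force nonreal roots. The degree of $P$ does not depend on that of $W$, which is why the team size disappears from our bounds.

**Bounds on the Number of Policies.** The first theorem allows arbitrary local dynamics.

**Theorem 1.** (Bounded Heterogeneity) *There is a finite number $K(|\mathcal S|,|\mathcal A|,T,h)$ such that, in every optimal joint policy, the agents of a class use at most $K$ distinct policies. The number $K$ does not depend on $n,\beta,\gamma,\rho,\mathbb P,R,q$, on the $\omega_j$ and $d_j$, or on the other classes. For one-step models and fixed $h$, it is at most polynomial in $|\mathcal A|$.*

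Appendix C gives the proof. It compares the signatures of divided-difference forms of the kind used in the theory of matrix monotone functions (Donoghue 1974; Heinävaara 2019).

Call a class *two-level* if its initial state and transitions are deterministic, $\gamma=1$, and $q$ takes at most two values. This includes every deterministic, undiscounted task with a failure indicator.

**Theorem 2.** (The $2h+1$ Bound) *In an optimal joint policy, a two-level class contains no $2h+2$ agents whose failure probabilities satisfy*

$$p_1<p_2\le p_3<p_4\le\dots\le p_{2h+1}<p_{2h+2}.\tag{5}$$

*Hence the class uses at most $2h+1$ distinct policies. Apart from the safest and the riskiest of these, at most $h-1$ are used by more than one agent.*

Appendix D gives the proof. It uses an integral representation of entropy through a characteristic polynomial, an idea taken from Fannes (2013) and Jozsa and Mitchison (2013). Both theorems are proved for every local maximizer of the reduced problem.

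### 3.3 Practical Implications

**Shared actors.** By Theorem 1, a fixed number of actors per class represents the optimum exactly, however large the team is. For one two-level class and $h=1$, Theorem 2 reduces (3) to $n$ problems in three variables. In them, $C$ is a sum of independent variables with laws

$$\mathrm{Bin}(a,p),\qquad\mathrm{Bin}(1,p'),\qquad\mathrm{Bin}(n-1-a,p''),\qquad0\le a\le n-1.$$

**Sequential updates.** Safe updates by one agent at a time need not reach this structure. Take a one-step model with zero rewards and failure probabilities $0$ and $1$. Choose distinct $p_i\in(0,\min\{\omega,1/2\})$, and let $d$ be the resulting CVaR. An agent gains entropy only by raising $p_i$. This raises $\mathbb E(C-\tau)_+$ for every integer $\tau<n$, and so violates the threshold $d<n$. The updates therefore stall at $n$ distinct policies. For $n\ge4$, Appendix D gives an explicit safe improvement for any four of these agents.

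## 4 Example Settings and Results

### 4.1 Example Settings

We test the bounds by exact constructions, and report no simulations. All examples are one-step models. A *passive* agent has one action and fails with probability $1/2$.

### 4.2 Results

**Tightness.** The next theorem concerns global optima.

**Theorem 3.** (Lower Bounds)

*(a) For every $\omega\in(0,1)$ and all sufficiently large $n$, there is a game with one two-level class of $n$ agents and one constraint at level $\omega$, in which every optimal joint policy uses exactly three policies.*

*(b) For every $h$, there is a game with $h$ constraints, a two-level class and some passive agents, in which the class uses exactly $2h+1$ policies at every optimum.*

*(c) For every $m$, there is a game with one constraint, a class with $m$ actions and some passive agents, in which the class uses $m$ policies at every optimum.*

Part (a) shows that the intermediate agent is needed at ordinary risk levels. Parts (b) and (c) use small risk levels. They show that Theorem 2 is sharp and that $K$ must depend on the size of the local model.

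**Role of Real-Rootedness.** Now add an uncontrolled cost $Z$, independent of the agents but otherwise arbitrary. It could count correlated failures elsewhere in the system.

**Theorem 4.** (External Cost) *For every $n\ge2$ and $\omega\in(0,1)$, there are a two-level class of $n$ agents, a variable $Z\in\{0,\dots,n-1\}$ and a threshold $d$ such that every optimum under the single constraint $\mathrm{CVaR}_\omega(C+Z)\le d$ uses $n$ distinct policies.*

Theorems 3 and 4 are proved in Appendix E.

## 5 Conclusion

CVaR constraints on the number of independent failures can break the symmetry of a MaxEnt team, but only into boundedly many policies. For two-level classes the exact worst case is $2h+1$. Our model is narrower than the general game of Liu et al. (2026): it does not cover coupled dynamics, policies that observe other agents, or per-agent costs with more than two values. The constant in Theorem 1 is also not explicit for general dynamics. Finding its true order and treating graded costs remain open.

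## Appendix A: Proof of Lemma 1

Put $\beta_t=\beta\gamma^t$ and run the soft Bellman recursion (Levine 2018):

$$V_T=uq,\qquad Q_t=\gamma^tR+\mathbb PV_{t+1},\qquad V_t(s)=\beta_t\log\sum_ae^{Q_t(s,a)/\beta_t}.$$

Let $\pi^u_t=e^{(Q_t-V_t)/\beta_t}$. For every policy, telescoping gives

$$J_i+up_i=\mathbb E_\rho V_0-\sum_t\beta_t\,\mathbb E\,\mathrm{KL}(\pi_{i,t}\,\|\,\pi^u_t).$$

Thus $\Lambda=\mathbb E_\rho V_0$ is analytic, $\pi^u$ is the unique maximizer, and its failure probability is $\Lambda'(u)$. Since $J_i$ is bounded, $\Lambda'(u)\to q_\pm$ as $u\to\pm\infty$.

Differentiating the recursion twice gives

$$\Lambda''(u)=\sum_t\beta_t^{-1}\,\mathbb E_{\pi^u}\mathrm{Var}\big(\partial_uQ_t(s_t,a_t)\mid s_t\big).$$

If this vanishes, then $\partial_uQ_t(s,a)=\partial_uV_t(s)$ for all $a$ and all reachable $(t,s)$. In that case $\partial_uV_t(s_t)$ is, under every policy, a martingale ending at $q(s_T)$, so $q_-=q_+$. Hence $q_-<q_+$ implies $\Lambda''>0$. For interior $p$, the unique maximizer is then $\pi^{\theta(p)}$, and $F(p)=\Lambda(\theta(p))-p\theta(p)$ has derivative $-\theta(p)$.

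Finally, a policy attains $q_+$ exactly when it almost surely uses actions that are greedy for maximizing the failure probability. The recursion restricted to those actions, with $u=0$, gives the unique maximizer. The same argument applies to $q_-$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

**Lemma 2.** The generating function of $C$ is $(1-z)^m\chi(1/(1-z))\,W(z)$, which is linear in $\chi$. The expectation $\mathbb E(C-\tau)_+$ is obtained from it by the linear map $z^c\mapsto(c-\tau)_+$. If $\deg D\le m-2$, the generating function changes by $(1-z)^2\widetilde DW$. The map sends $(1-z)^2z^c$ to $1$ if $c=\tau-1$, and to $0$ otherwise. This proves (4). ∎

**Lemma 3.** After dividing $W$ by a power of $z$ and shifting $\mathcal E$, assume $W(0)\ne0$. Let $w=\deg W$. Elements of $\mathcal E$ outside $\{0,\dots,w+2b\}$ impose no condition and can be discarded.

Any set of at most $b$ points in a block of at least $2b$ consecutive integers is covered by $b$ disjoint adjacent pairs within the block. This is clear if $b=0$ or if the block has length $2b$. Otherwise, drop the last integer if it is not in the set, pair it with its predecessor if it is, and use induction.

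Cover $\mathcal E$ in this way, and require the coefficients of $PW$ to vanish on all $b$ pairs. These are $2b$ linear conditions on $2b+1$ unknowns, so a solution $P\ne0$ exists.

Let $e_-$ and $e_+$ be the lowest and highest exponents in $PW$. Suppose that $b_-$ pairs lie below $e_-$, that $b_+$ lie above $e_+$, and that $b_0$ lie between. Then

$$e_-\ge2b_-,\qquad e_+\le w+2b-2b_+.$$

Apply Descartes' rule of signs to $(PW)(z)$ and $(PW)(-z)$. Two successive nonzero terms with exponent gap $g$ contribute one sign change in total if $g$ is odd, and at most two if $g$ is even. In both cases this is at most $g-2\lfloor(g-1)/2\rfloor$, and the gap contains at most $\lfloor(g-1)/2\rfloor$ pairs. So the number of nonzero real roots of $PW$, with multiplicity, is at most

$$e_+-e_--2b_0\le w.$$

The factor $W$ already supplies $w$ such roots. Therefore $P$ has no nonzero real root, and equality forces $e_-=2b_-$. The order of $P$ at zero is thus even, so $P$ or $-P$ is nonnegative. ∎

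## Appendix C: Proof of Theorem 1

Assume $q_-<q_+$, since otherwise Lemma 1 gives a single policy. Put $b=h(2h+1)$ and $k=b+h+1$.

**Step 1: a uniformly finite partition.** The function $\theta$ is unbounded near $q_+$. It is also integrable, because it is monotone and $F$ is bounded. Hence it is not rational, and the $2k$ analytic functions

$$1,\ y,\ \dots,\ y^{k-1},\ \theta,\ y\theta,\ \dots,\ y^{k-1}\theta\tag{6}$$

are linearly independent. So none of the $2k$ Wronskians of initial segments of (6) vanishes identically, and the set $\mathcal Z\subset(q_-,q_+)$ of their zeros is discrete.

Fix $|\mathcal S|,|\mathcal A|,T$ and $h$. By the recursion in Appendix A, $\Lambda$ is definable in the real exponential field, jointly in $u$ and the parameters $(\rho,\mathbb P,R,q,\beta,\gamma)$. Derivatives and inverses preserve definability, so the sets $\mathcal Z$ form a definable family. This field is o-minimal (Wilkie 1996). In an o-minimal structure, the members of a definable family have a uniformly bounded number of connected components (van den Dries 1998, Ch. 3). Thus $|\mathcal Z|\le z_0$ for some $z_0=z_0(|\mathcal S|,|\mathcal A|,T,h)$.

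We show that each component $I$ of $(q_-,q_+)\setminus\mathcal Z$ contains fewer than $2k$ distinct values $p_i$. Counting $\mathcal Z$ and the two endpoints then gives $K=2k(z_0+1)+1$.

**Step 2: forms of constant signature.** For a monic $\psi$ with all roots in $I$, and $g$ analytic on $I$, let

$$\langle g\rangle_\psi=\frac1{2\pi\mathrm i}\oint\frac{g(y)}{\psi(y)}\,dy,$$

taken along a thin contour around the roots. This is the divided difference of $g$ at the roots, and it is continuous in them. For a polynomial $g$ of degree less than $\deg\psi$, it equals the coefficient of $y^{\deg\psi-1}$.

For $\deg\psi=2k$, define a symmetric form on real polynomials of degree less than $k$ by

$$B_\psi(U_1,U_2)=\langle\theta U_1U_2\rangle_\psi.$$

We claim that $B_\psi$ is nondegenerate. Let $U$ be in its kernel, and let $Y$ be the Hermite interpolant of $\theta U$ at the roots of $\psi$, so $\deg Y<2k$. Then $\langle y^aY\rangle_\psi=0$ for $0\le a<k$. If $\deg Y\ge k$, the choice $a=2k-1-\deg Y$ would make the leading coefficient of $Y$ vanish. So $\deg Y<k$, and $\theta U-Y$ is a combination of (6) with $2k$ zeros in $I$.

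When all initial Wronskians of $2k$ functions are nonzero on an interval, every nontrivial combination has at most $2k-1$ zeros there, counted with multiplicity (Karlin and Studden 1966, Ch. XI). Hence $U=0$, which proves the claim. Since $I^{2k}$ is connected, all the forms $B_\psi$ have the same signature.

**Step 3: at most $h$ negative eigenvalues.** Suppose that, at a local maximizer, $2k$ agents of the class have distinct failure probabilities in $I$. Take them as the coalition, and let

$$\mathcal V=\{D:\ \deg D<2k,\ \mathcal L_{\tau_j}(D)=0\text{ for }1\le j\le h\}.$$

For $D\in\mathcal V$ and small $\varepsilon$ of either sign, the roots of $\chi+\varepsilon D$ are real and lie in $I$. The update is therefore feasible by Lemma 2. By the residue theorem and integration by parts, it changes the objective by

$$\frac1{2\pi\mathrm i}\oint\theta\log\Big(1+\frac{\varepsilon D}\chi\Big)dy=\varepsilon\langle\theta D\rangle_\chi-\frac{\varepsilon^2}2\langle\theta D^2\rangle_{\chi^2}+O(\varepsilon^3).$$

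Local optimality gives

$$\langle\theta D\rangle_\chi=0\quad\text{and}\quad\langle\theta D^2\rangle_{\chi^2}\ge0\qquad(D\in\mathcal V).\tag{7}$$

Write $\chi=\chi_1\chi_2$ with monic factors of degree $k$. For $D=U\chi_2$, the second quantity in (7) is $B_{\chi_1^2}(U,U)$. This form is thus nonnegative on a subspace of codimension at most $h$, so it has at most $h$ negative eigenvalues. By Step 2, $B_\chi$ is positive definite on a subspace of codimension at most $h$.

The same holds for the Hermitian form $B_\chi(U,\overline U)$ on complex polynomials, where the bar conjugates coefficients.

**Step 4: a contradiction.** Apply Lemma 3 to

$$\mathcal E=\{\tau_j-1-l:\ 1\le j\le h,\ 0\le l\le2h\}.$$

Since $P\ge0$, we can write $P=A\overline A$ with a complex polynomial $A\ne0$ of degree at most $b$. For each complex polynomial $M$ of degree at most $h$, define $U_M$, of degree less than $k$, by

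$$(1-z)^{k-1}U_M\Big(\frac1{1-z}\Big)=A(z)M(z).$$

These $U_M$ form a complex subspace of dimension $h+1$.

The real polynomial $D=U_M\overline{U_M}$ has $\widetilde D=PM\overline M$. Because $\deg(M\overline M)\le2h$, equation (4) and the choice of $\mathcal E$ give $D\in\mathcal V$. By (7), $B_\chi(U_M,\overline{U_M})=0$. But this subspace must meet the positive definite subspace of Step 3 in a nonzero vector. This contradiction proves the bound.

**One-step models.** Here $\Lambda=\beta\log\Xi$, where $\Xi(u)=\sum_ae^{(R_a+uq_a)/\beta}$. Substitute $y=\beta\Xi'/\Xi$ in (6), and multiply each function by $\Xi^{k-1}$. This changes the Wronskians only by nonvanishing factors. Each becomes a nonzero sum of at most $|\mathcal A|^{2k^2}$ real exponentials in $u$, with polynomial coefficients of degree at most $k$. By Rolle's theorem, it has fewer than $(k+1)|\mathcal A|^{2k^2}$ real zeros. So we may take $z_0=2k(k+1)|\mathcal A|^{2k^2}$. ∎

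## Appendix D: Proof of Theorem 2

Again assume $q_-<q_+$. In a two-level class, a policy is a distribution over action sequences, and the entropy terms of (1) add up to the entropy of that distribution. Every sequence has failure probability $q_-$ or $q_+$. Conditioning on which of the two occurs shows that $F$ equals $\kappa\eta$ plus an affine function, where

$$\kappa=\frac\beta{q_+-q_-},\qquad\eta(p)=-(p-q_-)\log(p-q_-)-(q_+-p)\log(q_+-p).$$

Let $\Omega=\mathbb R\setminus[q_-,q_+]$. Direct integration gives

$$\int_{\Omega\cap[-L,L]}\log|y-p|\,dy=\eta(p)+c_L+O(1/L),$$

with $c_L$ independent of $p\in[q_-,q_+]$. An update $\chi\to\chi+\varepsilon D$ with $\deg D\le m-2$ preserves the sum of the roots, so the affine part of $F$ cancels. The objective therefore changes by exactly

$$\kappa\int_\Omega\log\Big(1+\frac{\varepsilon D(y)}{\chi(y)}\Big)dy.\tag{8}$$

Suppose that (5) holds, and take these $m=2h+2$ agents as the coalition. Apply Lemma 3 with $b=h$ and $\mathcal E=\{\tau_1-1,\dots,\tau_h-1\}$, and define $D$ by $\widetilde D=P$. Since $m-2$ is even, $D\ge0$ on $\mathbb R$. By (4), $\mathcal L_{\tau_j}(D)=0$ for every $j$.

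We check that $\chi+\varepsilon D$ has all its roots in $[q_-,q_+]$ for small $\varepsilon>0$. Pick $y_l\in(p_{2l-1},p_{2l})$ for $1\le l\le h+1$. Then $\chi(y_l)<0$, so for small $\varepsilon$ the polynomial $\chi+\varepsilon D$ is negative at every $y_l$. It is nonnegative at every $p_i$. Hence it has a root in $[p_1,y_1)$, a root in $(y_{h+1},p_{2h+2}]$, and at least two roots, with multiplicity, in each $(y_l,y_{l+1})$. This accounts for all $2h+2$ roots.

The update is thus feasible by Lemma 2. On $\Omega$ we have $\chi>0$, and $D>0$ outside a finite set. So (8) is strictly positive for arbitrarily small $\varepsilon$, which contradicts local optimality.

Finally, $2h+2$ distinct values would satisfy (5). So would the smallest and largest values together with $h$ intermediate values that are each used twice. ∎

## Appendix E: Proofs of Theorems 3 and 4

### E.1 Proof of Theorem 3(a)

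Use two actions with failure probabilities $1/3$ and $2/3$, and let each reward equal the action's failure probability. Take $n\ge3$ with $(2/3)^n<\min\{\omega,1-\omega\}$. Every policy then has

$$\Pr(C>0)>\omega>\Pr(C=n),$$

so (2) is minimized at some $\tau\in\{1,\dots,n-1\}$.

For such $\tau$, the quantity $\mathbb E(C-\tau)_+$ is strictly increasing in each $p_i$. At fixed $p_i+p_{i'}$, it is affine in $p_ip_{i'}$ with slope $\Pr(C-X_i-X_{i'}=\tau-1)>0$. Hence the CVaR strictly decreases when a coordinate is lowered, and when two coordinates are moved apart at fixed sum. This is the pairwise argument of Hoeffding (1956).

Let $p^*=(1/3,\dots,1/3,1/2,2/3)$, and let $d$ be its CVaR. Given $p$ with $\sum p_i\ge\sum p_i^*$, lower coordinates until the sums agree. Then move interior pairs apart until at most one coordinate is interior. The result is a permutation of $p^*$. So such a $p$ is feasible only if it already was a permutation of $p^*$.

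An optimum satisfies $\sum p_i\ge\sum p_i^*-n\beta\log2$. As $\beta\to0$, every limit point of optima is therefore a permutation of $p^*$. For small $\beta$, every optimum has at least three distinct values, and exactly three by Theorem 2. ∎

### E.2 Two Auxiliary Lemmas

For $p\in[0,1]^m$, write $G_p(z)=\prod_i(1-p_i+p_iz)$. Let $H$ denote the binary entropy.

**Lemma 4.** (Optimality Certificate) *Let $p^*\in(0,1)^m$, and let $\mathcal M$ be a linear functional on polynomials such that*

$$\mathcal M\big((z-1)^2P\big)=\int_0^\infty\frac{P(z)}{G_{p^*}(z)}\,dz\qquad(\deg P\le m-2).$$

*There is $r\in\mathbb R$ such that the permutations of $p^*$ are the only maximizers of $\sum_i(rp_i+H(p_i))$ subject to $\mathcal M(G_p)\le\mathcal M(G_{p^*})$.*

*Proof.* For $x\in[0,1]$,

$$H(x)=\int_0^\infty\frac{\log(1-x+xz)-x\log z}{(z-1)^2}\,dz.$$

Indeed, both sides are continuous, vanish at $0$ and $1$, and have second derivative $-1/(x(1-x))$.

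Put $\Delta=G_p-G_{p^*}$, so that $\Delta(1)=0$ and $\Delta'(1)=\sum p_i-\sum p_i^*$. The inequality $\log(1+v)\le v$ gives

$$\sum_iH(p_i)-\sum_iH(p_i^*)\le\mathcal I(\Delta):=\int_0^\infty\frac{\Delta(z)/G_{p^*}(z)-\Delta'(1)\log z}{(z-1)^2}\,dz,$$

strictly unless $\Delta=0$.

On polynomials $\Delta$ of degree at most $m$ that vanish at $1$, the linear functionals $\mathcal I$ and $\mathcal M$ agree whenever $\Delta'(1)=0$. Hence $\mathcal I(\Delta)=\mathcal M(\Delta)-r\Delta'(1)$ for some $r$. With this $r$, the objective at $p$ minus that at $p^*$ is at most $\mathcal M(\Delta)\le0$. The first inequality is strict unless $G_p=G_{p^*}$. ∎

The objective in Lemma 4 belongs to the two-level class with $\beta=1$, failure probabilities $0,1$ and rewards $0,r$.

**Lemma 5.** (Passive Agents) *Let $x>1$, and add $N$ passive agents to $m$ agents with failure probabilities $p$. There are levels $\omega_N$ and integers $\sigma_N$, independent of $p$, such that $\mathrm{CVaR}_{\omega_N}(C)-\sigma_N$ converges uniformly in $p$ to a continuous, strictly increasing function of $G_p(x)$.*

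*Proof.* Let $Z_N\sim\mathrm{Bin}(N,1/2)$, $\sigma_N=\lfloor Nx/(1+x)\rfloor$ and $\omega_N=\Pr(Z_N=\sigma_N)$. The ratio $\Pr(Z_N=c+1)/\Pr(Z_N=c)=(N-c)/(c+1)$ decreases in $c$, and tends to $1/x$ when $c-\sigma_N$ is fixed. Hence $\Pr(Z_N=\sigma_N+l)/\omega_N\to x^{-l}$ for each integer $l$, with a geometric majorant for $l\ge0$ and large $N$. Summing gives, uniformly in $p$,

$$l+\omega_N^{-1}\mathbb E(C-\sigma_N-l)_+\ \longrightarrow\ l+\frac{x^{1-l}}{(x-1)^2}\,G_p(x).$$

Both sides are convex in $l$. Since $1\le G_p(x)\le x^m$, the right side tends to $+\infty$ uniformly as $l\to\pm\infty$. For large $N$, the minima over integers $l$ are therefore attained in a fixed finite set, and they converge uniformly. A minimum of finitely many strictly increasing affine functions is continuous and strictly increasing. ∎

### E.3 Proof of Theorem 3(b)

Let $m=2h+1$, and choose distinct $p_i^*\in(0,1)$. The measure $dz/G_{p^*}(z)$ on $(0,\infty)$ has finite moments up to order $2h-1=m-2$. Gaussian quadrature gives nodes $x_1,\dots,x_h>0$ and weights $\lambda_j>0$ with

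$$\int_0^\infty\frac{P(z)}{G_{p^*}(z)}\,dz=\sum_{j=1}^h\lambda_jP(x_j)\qquad(\deg P\le m-2).$$

Replacing $G_{p^*}(z)$ by $G_{p^*}(\varepsilon z)/G_{p^*}(\varepsilon)$ keeps the probabilities distinct and divides the nodes by $\varepsilon$. We may therefore assume that all $x_j>1$. Apply Lemma 4 with

$$\mathcal M(G)=\sum_j\frac{\lambda_jG(x_j)}{(x_j-1)^2},$$

and use the resulting class.

Add $N$ passive agents. For each $x_j$, impose a constraint at the level given by Lemma 5, with threshold equal to the CVaR at $p^*$. Then $p^*$ is feasible. Any limit point $p$ of optima as $N\to\infty$ has objective at least that of $p^*$, and satisfies $G_p(x_j)\le G_{p^*}(x_j)$ for all $j$. By Lemma 4, it is a permutation of $p^*$. For large $N$, every optimum thus has $2h+1$ distinct values. ∎

### E.4 Proof of Theorem 3(c)

Choose $q_1,\dots,q_m\in(0,1)$ so that the rewards $R_a=\log(1+q_a)$ are linearly independent over $\mathbb Q$. Take $m$ such agents, $N$ passive agents and $\beta=1/N$. Impose the constraint from Lemma 5 with $x=2$, and make it tight at $p^*=(q_1,\dots,q_m)$.

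Assigning one action to each agent is feasible and earns $\log G_{p^*}(2)$. So any limit point of optimal policies, with total expected reward $\bar R$, satisfies

$$\bar R\ \ge\ \log G_{p^*}(2)\ \ge\ \log G_p(2)=\sum_i\log(1+p_i)\ \ge\ \bar R.$$

The last step is Jensen's inequality, and equality forces every agent to play a single action. Rational independence then forces each action to be used exactly once. For large $N$, the $m$ optimal policies are therefore distinct. ∎

### E.5 Proof of Theorem 4

Choose distinct $p_i^*>0$ with $\sum_ip_i^*\le\omega^2$. Define $Z$ by

$$\Pr(Z=n-1)=\frac{1+\omega}2,\qquad\Pr(Z=n-2-l)=c\int_0^\infty\frac{z^l\,dz}{G_{p^*}(z)}\quad(0\le l\le n-2),$$

where $c>0$ normalizes the law. Let $\mathcal M(z^l)=c^{-1}\mathbb E(l+Z-n+1)_+$. Taking second differences as in Lemma 2 gives $\mathcal M((z-1)^2z^l)=c^{-1}\Pr(Z=n-2-l)$. So Lemma 4 applies with $m=n$, and we use the resulting class.

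If $\sum p_i\le\omega$, then $\Pr(C+Z>n-1)\le\omega\le\Pr(C+Z\ge n-1)$. In that case $\tau=n-1$ attains (2), and

$$\mathrm{CVaR}_\omega(C+Z)=n-1+\frac c\omega\,\mathcal M(G_p).\tag{9}$$

Let $d$ be this value at $p^*$. Since $c\,\mathcal M(G_{p^*})\le\sum p_i^*\le\omega^2$, we have $d\le n-1+\omega$.

For any $p$, Jensen's inequality applied to $C$ in (2) gives

$$\mathrm{CVaR}_\omega(C+Z)\ge\mathbb EC+\mathrm{CVaR}_\omega(Z)=\sum_ip_i+n-1.$$

Every feasible $p$ therefore has $\sum p_i\le\omega$, and (9) gives $\mathcal M(G_p)\le\mathcal M(G_{p^*})$. By Lemma 4, the optima are exactly the permutations of $p^*$, and each uses $n$ distinct policies. ∎
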